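\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\Aobs}{\mathcal{A}_{obs}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ev}{ev}

\title{Optimal Polynomial System Embeddings Of Recurrent Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

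\begin{abstract}
Recurrent (ODE-RNN) and Long Short-Term Memory (ODE-LSTM) neural ODEs with finitely many input values are known to embed into polynomial systems, so their observation algebras have finite transcendence degree. We determine this degree for almost all weights, and we construct embeddings whose dimension exceeds it by at most one. For the standard ODE-LSTM with $n$ cells and $K\ge2$ input values, the known dimension $(4K+3)n$ drops to $7n+1$, which is optimal. The transcendence degree is at most $7n$, and almost always equal to $7n$, even for infinite input sets. We characterize the activations for which the dependence on $K$ can be removed. For ODE-RNNs we compute the degree for every non-affine analytic Lipschitz activation.
\end{abstract}

\section*{Introduction}

Recurrent neural networks (RNNs) and their gated refinement, the Long Short-Term Memory networks (LSTMs) of \cite{HS}, are standard models for sequential data. Their continuous-time versions are neural ODEs \cite{Chen}, and hence control systems. One may therefore ask the questions of realization theory about them: which input-output (i-o) maps do they produce, and how many states does a given map need? For linear systems the rank of the Hankel matrix answers both questions. For polynomial and rational systems the corresponding invariant of an i-o map $p$ is the transcendence degree of its observation algebra $\Aobs(p)$ \cite{Bart,NvS}.

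Gonzalez, Defourneau, Hajri and Petreczky proved that ODE-RNNs and ODE-LSTMs with a finite input set have polynomial embeddings, and deduced that $\trdeg\Aobs(p)<\infty$ \cite[Theorem 2.3]{GDHP}. Their construction uses one variable for each gate and each input value. With $n$ units and $K$ input values, its dimension is $(K+1)n$ for ODE-RNNs and $(4K+3)n$ for ODE-LSTMs. Our aim is to find the true size of the embedding and of the transcendence degree. The first governs the number of variables handed to a computer algebra system. The second turns the finiteness condition into a lower bound on the size of a network.

All our systems have the form
\begin{equation}\label{sys}
\Sigma:\qquad \dot s(t)=f(s(t),u(t)),\qquad y(t)=g(s(t)),\qquad s(0)=s_0\in\R^N,
\end{equation}
where $f$ and $g$ are analytic in $s$ and $y(t)\in\R^{\p}$. Inputs are piecewise constant with finitely many switches. They take values in a set $U\subset\R^m$ with $K\ge1$ elements, and we write $K=\infty$ if $U$ is infinite. Our results are the following.
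\begin{itemize}
\item We attach to each network an explicit number $d$. We show that $\trdeg\Aobs(p)\le d$ and, for finite $K$, that there is a polynomial realization of dimension at most $d+1$. For the standard ODE-LSTM, $d=7n$.
\item For $K\ge2$ and non-affine activations we show that $\trdeg\Aobs(p)=d$ for almost all weights, even with a single output. For the standard activations the additional state variable cannot be avoided.
\item We split the non-affine activations of \cite{GDHP} into two types. If all gates are of the first type, $d$ does not depend on $K$. Otherwise it grows linearly with $K$.
\item For ODE-RNNs we extend the formula for the transcendence degree to all non-affine analytic Lipschitz activations.
\end{itemize}

\textbf{Related work:} The closest results are \cite[Theorem 2.3]{GDHP} and its predecessor \cite[Theorems 1 and 2]{DP}, which treats ODE-RNNs with differentially algebraic activations. Both assume $K<\infty$ and give no lower bound. We know of no later improvement of their dimensions. Observability and controllability of ODE-RNNs in their own state space are studied in \cite{AS,SQ}. Algorithms that search for small polynomial or quadratic lifts of a given system are described in \cite{BIPK}. The rational dependence of a logistic neuron on its bias was used for feedforward networks in \cite{HW}.

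Two of our tools adapt known ideas. The division of first order equations into types, with the resulting algebraic independence of solutions, is due to Rosenlicht \cite{Ros74} and was developed in \cite{HI,NPT}. Lemma \ref{circuit} is a variant of these results, proved by the method of Ax \cite{Ax}. Jelonek \cite{Jel} showed that smooth complex varieties are Zariski-locally closed hypersurfaces. Lemma \ref{compress} is a real counterpart for products of curves, in which one chart has to contain a prescribed cube.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The transcendence degree of an $\R$-algebra is the supremum of the sizes of its finite algebraically independent families. A meromorphic function on $\R^N$ is a quotient of analytic functions. Algebraically independent families of functions of disjoint sets of variables are jointly independent, and we use this without comment. ``Almost all'' refers to Lebesgue measure.

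\begin{lemma}\label{generic}
Let $\Theta$ be a finite-dimensional real affine space and let $(\varphi_i)_{i\in I}$ be analytic functions on $\Theta\times\R^N$. Then $\trdeg\R[\varphi_i(\theta,\cdot):i\in I]$ equals its supremum over $\Theta$ for almost all $\theta$.
\end{lemma}

\begin{proof}
Suppose that $k$ of the functions are algebraically independent at $\theta_0$. For each $e$, their monomials of degree at most $e$ are linearly independent at $\theta_0$, so their values at suitable points of $\R^N$ form an invertible matrix. Its determinant is a non-zero analytic function of $\theta$, and it vanishes only on a null set. Take the union of these sets over $e$ and $k$.
\end{proof}

\subsection{Polynomial lifts and embeddings}

A system \eqref{sys} is \emph{polynomial} if $g$ and all the maps $f(\cdot,\alpha)$, $\alpha\in U$, are polynomial. We denote by $L_\alpha$ the vector field $f(\cdot,\alpha)$, acting on functions by differentiation.

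\begin{definition}
A polynomial system $\mathscr P$ on $\R^M$ is a \emph{lift} of $\Sigma$, of dimension $M$, if there is an analytic map $F:\R^N\to\R^M$ such that $(F(s),u,y)$ solves $\mathscr P$ whenever $(s,u,y)$ solves $\Sigma$. It is an \emph{embedding} if $F$ is injective.
\end{definition}

\begin{remark}\label{lift}
Suppose that an algebra $\R[F_1,\dots,F_M]$ of analytic functions contains the components of $g$ and is stable under every $L_\alpha$. Writing $g$ and the $L_\alpha F_i$ as polynomials in $F$ gives a lift of dimension $M$. It is an embedding if the algebra separates points.
\end{remark}

\subsection{Observation algebras}

An i-o map $p$ sends each input $u$ to a function $p(u):[0,+\infty[\,\to\R^\p$. It is \emph{causal} if $p(u)(t)$ depends only on the input up to time $t$. It is \emph{analytic} if, for each finite sequence of input values, the final output is an analytic function of their durations. For a scalar map $\varphi$ with both properties, $(D_\alpha\varphi)(u)(t)$ is the right derivative of the output at time $t$ when the input is switched to $\alpha$ at that time. The \emph{observation algebra} $\Aobs(p)$ is generated by the components of $p$ and their iterated derivatives under the $D_\alpha$.

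The system $\Sigma$ \emph{realizes} $p$ if, for each $u$, its solution $s_u$ exists for all $t\ge0$ and $p(u)=g\circ s_u$. Every lift of $\Sigma$ then realizes $p$ from $F(s_0)$. To an analytic function $\varphi$ on $\R^N$ we associate the map $\ev(\varphi):u\mapsto\varphi\circ s_u$. It is causal, and it is analytic because flows of analytic vector fields are analytic. Moreover $\ev$ is an algebra homomorphism and $\ev\circ L_\alpha=D_\alpha\circ\ev$. Hence
\begin{equation}\label{evobs}
\Aobs(p)=\ev\big(\Aobs(\Sigma)\big),
\end{equation}
where $\Aobs(\Sigma)$ is generated by the functions $L_{\alpha_1}\cdots L_{\alpha_k}g_i$, $k\ge0$.

We say that the \emph{rank condition} holds at a point if the $L_\alpha$ and their iterated brackets span $\R^N$ there.

\begin{lemma}\label{inj}
If the rank condition holds at $s_0$, then $\ev$ is injective.
\end{lemma}

\begin{proof}
If $\ev(\varphi)=0$, then all $L_{\alpha_1}\cdots L_{\alpha_k}\varphi$ vanish at $s_0$. So do all iterated derivatives of $\varphi$ along a local frame made of brackets. Thus the Taylor series of $\varphi$ at $s_0$ is zero.
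\end{proof}

The rank condition is the non-vanishing of a determinant. So in an analytic family of systems, if it holds for one parameter and one state, it holds for almost all such pairs.

\subsection{Two types of activation functions}

Let $\mathcal C$ be the class of activations of \cite{GDHP}: the Lipschitz analytic functions $\sigma:\R\to\R$ with $\sigma'=P(\sigma)$ for some $P\in\R[X]$. Let $\sigma\in\mathcal C$ be non-affine. By uniqueness of solutions $\sigma'$ never vanishes. Since $P(\sigma)$ is bounded and $P$ is not constant, $\sigma$ is bounded. Thus $\sigma$ is strictly monotone, its limits at $\pm\infty$ are two distinct real roots of $P$, and $\sigma'\to0$ at $\pm\infty$. In particular $\deg P\ge2$.

\begin{definition}
A non-affine $\sigma\in\mathcal C$ is of \emph{exponential type} if the complex roots of $P$ are simple and $P'(a)/P'(b)\in\QQ$ for all roots $a,b$. Otherwise it is of \emph{general type}. We put
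\[
\kappa_K(\sigma)=\begin{cases}0&\text{if $\sigma$ is affine,}\\ 1&\text{if $\sigma$ is of exponential type,}\\ K&\text{if $\sigma$ is of general type.}\end{cases}
\]
\end{definition}

The terminology is that of \cite{NPT}. Both $\tanh$ and the logistic function $S$ are of exponential type. For any $\sigma$ of this type there is a real $\mu\ne0$ with $\mu/P=\sum_a m_a/(X-a)$ and $m_a\in\mathbb Z$. We have $\sum_a m_a=0$ because $\deg P\ge2$. So a constant multiple $R$ of $\prod_a(X-a)^{m_a}$ is a real rational function with
\begin{equation}\label{exp}
R(\sigma(t))=e^{\mu t},\qquad R(\infty)\notin\{0,\infty\}.
\end{equation}

\section{Sharp realization bounds for dynamical neural networks}

\subsection{Optimal RNN and LSTM embeddings}

We use the architectures of \cite{GDHP}. Activations act componentwise and $\odot$ is the componentwise product. An \emph{ODE-RNN} with $n$ neurons has state $s=x\in\R^n$ and equations
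\[
\dot x=\sigma(Ax+Bu),\qquad y=Cx.
\]
We assume that $\sigma$ is not affine, since otherwise the system is already polynomial. An \emph{ODE-LSTM} with $n$ cells has state $s=(x,z)\in\R^{2n}$ and equations
\begin{gather*}
\dot x=\fU^0x+g^2\odot x+g^3\odot g^1,\qquad \dot z=g^4,\qquad y=Cs,\\
g^l=\sigma_l(\fU^lh+\fW^lu+b^l)\quad(l\in[4]),\qquad h=z\odot\sigma_5(x).
\end{gather*}
It is \emph{standard} if $\sigma_1=\sigma_5=\tanh$ and $\sigma_2=\sigma_3=\sigma_4=S$. The matrices and the vectors $b^l$ are the \emph{weights}. We call $\sigma$ and $\sigma_1,\dots,\sigma_4$ the \emph{gate activations}. A network is \emph{directly read} if its first output is $x_1$ (ODE-RNN) or $z_1$ (ODE-LSTM). This includes the usual readouts $y=x$ and $y=z$.

For activations in $\mathcal C$ we write $\sigma_l'=P_l(\sigma_l)$ and define
\[
d(\Sigma)=\begin{cases}
n\,\kappa_K(\sigma)+\rank C&\text{for an ODE-RNN,}\\[1mm]
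n\Big(2+\kappa_1(\sigma_5)+\sum_{l=1}^4\kappa_K(\sigma_l)\Big)&\text{for an ODE-LSTM.}
\end{cases}
\]
We put $\varepsilon(\Sigma)=1$ if $K\ge2$ and some gate activation is of exponential type, and $\varepsilon(\Sigma)=0$ otherwise.

\begin{theorem}\label{main}
Let $\Sigma$ be an ODE-RNN or an ODE-LSTM with activations in $\mathcal C$.
\begin{enumerate}
\item If $K<\infty$, then $\Sigma$ has a polynomial lift of dimension $d(\Sigma)+\varepsilon(\Sigma)$. It is an embedding for every ODE-LSTM, and for every ODE-RNN with $\ker A\cap\ker C=0$.
\item For any $K\le\infty$, if $\Sigma$ realizes $p$, then $p$ is causal and analytic and $\trdeg\Aobs(p)\le d(\Sigma)$.
\end{enumerate}
Now fix $n,m,\p\ge1$, an input set with $2\le K\le\infty$, and non-affine activations in $\mathcal C$. Let $p$ denote the i-o map of $\Sigma$.
\begin{enumerate}
\setcounter{enumi}{2}
\item For almost all weights and initial states, $\trdeg\Aobs(p)=d(\Sigma)$. The same holds within the family of directly read networks.
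\item Let $\sigma$, respectively $\sigma_4$, be of exponential type. For almost all directly read networks and initial states, $p$ has no polynomial realization of dimension at most $d(\Sigma)$. If $K=\infty$, it has no polynomial realization at all.
\end{enumerate}
\end{theorem}

In parts 3 and 4 the vector fields have at most linear growth, so $p$ exists. Parts 1 and 2 are proved in Subsection \ref{upper}, and parts 3 and 4 in Subsections \ref{lower} and \ref{extra}.

Part 1 with $C=I$ gives an embedding of an arbitrary ODE-RNN. Hence the theorem contains \cite[Theorem 2.3]{GDHP}, and its dimensions never exceed the ones found there. Under the assumptions of part 3, the dimension in part 1 is optimal for ODE-RNNs, and for ODE-LSTMs whose four gate activations have the same type. In the remaining cases it is optimal up to one. For $2\le K<\infty$ and a single output the comparison is as follows.

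\begin{center}
\begin{tabular}{lccc}
\hline
&dimension in \cite{GDHP}&optimal dimension&generic $\trdeg$\\
\hline
ODE-RNN, exponential type&$(K+1)n$&$n+2$&$n+1$\\
ODE-RNN, general type&$(K+1)n$&$Kn+1$&$Kn+1$\\
ODE-LSTM, exponential type&$(4K+3)n$&$7n+1$&$7n$\\
ODE-LSTM, general type&$(4K+3)n$&$(4K+3)n$&$(4K+3)n$\\
\hline
\end{tabular}
\end{center}

The theorem also settles the role of the assumption $K<\infty$ for non-affine activations. It is always needed for polynomial embeddings. It is needed for the finiteness of $\trdeg\Aobs(p)$ exactly when some gate activation is of general type.

\subsection{ODE-RNNs with analytic activations}

Let $\sigma$ be any non-affine analytic Lipschitz function. For a linear form $\ell$ on $\R^m$, let $\mathcal E_\ell$ be the field generated over $\R$ by the functions $\sigma^{(k)}(t+\ell(\alpha))$, with $k\ge0$ and $\alpha\in U$. Put
\[
\kappa=\sup_\ell\trdeg\mathcal E_\ell,\qquad \kappa^+=\sup_\ell\trdeg\mathcal E_\ell(t)\in\{\kappa,\kappa+1\},\qquad q=\min(n,\p).
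\]

\begin{theorem}\label{rnn}
Let $2\le K\le\infty$. The i-o map $p$ of every ODE-RNN with activation $\sigma$ and $n$ neurons satisfies
\[
\trdeg\Aobs(p)\le(n-q)\kappa+q\kappa^+ .
\]
Equality holds for almost all weights and initial states, also within the family of directly read networks.
\end{theorem}

The proof is in Subsection \ref{proofrnn}. For finite $K$, the number $\kappa$ is finite if and only if $\sigma$ satisfies an algebraic differential equation. So this hypothesis of \cite[Theorem 2]{DP} is necessary as well as sufficient.

\subsection{Minimality of ODE-LSTMs}

An ODE-LSTM is \emph{$\sigma$-minimal} if no ODE-LSTM with the same activations and fewer cells realizes its i-o map. The next statement follows at once from parts 2 and 3 of Theorem \ref{main}.

\begin{corollary}\label{minimal}
Fix activations in $\mathcal C$ and an input set for which $c=d(\Sigma)/n$ is finite; in the standard case $c=7$. Every ODE-LSTM realizing $p$ has at least $\trdeg\Aobs(p)/c$ cells. A realization with $n$ cells is $\sigma$-minimal if $\trdeg\Aobs(p)>c(n-1)$. If $K\ge2$ and no activation is affine, almost every network passes this test.
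\end{corollary}

\begin{remark}
This test should replace the condition $\trdeg\Aobs(p)=\dim\Sigma$ of \cite[Lemma 2.4(2)]{GDHP}, which is not sufficient as stated. A generic standard network with two cells has transcendence degree $14$. After adding five disconnected cells it has dimension $14$ and is not $\sigma$-minimal.
\end{remark}

\section{Proofs}

We index the \emph{gates} by $i=j\in[n]$ for an ODE-RNN and by $i=(l,j)\in[4]\times[n]$ for an ODE-LSTM. Gate $i$ has an activation $\sigma_{(i)}$, and its value under the input $\alpha$ is
\[
G_{i\alpha}(s)=\sigma_{(i)}\big(w_i(s)+\beta_{i\alpha}\big).
\]
Here $w_j=(Ax)_j$ and $\beta_{j\alpha}=(B\alpha)_j$ for an ODE-RNN. For an ODE-LSTM, $w_{(l,j)}=(\fU^lh)_j$ and $\beta_{(l,j)\alpha}=(\fW^l\alpha+b^l)_j$, and we put $T_j=\sigma_5(x_j)$.

\subsection{Proof of Theorem \ref{main}, parts 1 and 2}\label{upper}

The next lemma shows that one extra variable serves all gates of exponential type and all input values together. For $\tanh$ and $S$ it reduces to the explicit formulas of Example \ref{standard}.

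\begin{lemma}\label{compress}
Let $\sigma_{(1)},\dots,\sigma_{(k)}$ be of exponential type and let $\beta_{ir}\in\R$ for $i\in[k]$ and $r\in[K]$, with $K<\infty$. There is an algebra of analytic functions of $(t_1,\dots,t_k)\in\R^k$ which has $k+1$ generators, is stable under each $\partial/\partial t_i$, and contains every $\sigma_{(i)}(t_i+\beta_{ir})$.
\end{lemma}

\begin{proof}
In Steps 1 and 2 we fix $i$ and omit it.

\emph{Step 1: a curve.} The field $\mathcal E$ generated over $\R$ by the translates $\sigma(t+\beta_r)$ is stable under $\dd/\dd t$. By \eqref{exp} it has transcendence degree one, and $\R$ is algebraically closed in it. So it is the function field of a smooth, projective, geometrically irreducible real curve $\mathcal X$. Projective coordinates on $\mathcal X$ are meromorphic functions of $t$. They define an analytic map $\gamma:\R\to\mathcal X(\R)$ with $\varphi(\gamma(t))=\varphi(t)$ for $\varphi\in\mathcal E$.

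Let $v$ be one of the translates. It is strictly monotone and bounded in $t$, and it has finite fibres on $\mathcal X$. Hence $\gamma$ extends to a homeomorphism from $[-\infty,+\infty]$ onto an arc $J\subset\mathcal X(\R)$.

Let $Z\subset\mathcal X(\CC)$ be the finite set of poles of the translates and of the rational vector field $\dd/\dd t$. We claim that $Z\cap J=\emptyset$. The translates are bounded on $J$. The poles of $\dd/\dd t$ are the zeros of the form $\dd v/P(v)$. This form has no zero on $\gamma(\R)$, because its pull-back by $\gamma$ is $\dd t$. At the endpoints of $J$ it has poles, because $P(v)=0$ there.

\emph{Step 2: a projection.} Remove from $\mathcal X$ a pair of conjugate non-real points outside $Z$. This gives an affine curve $\mathcal X^\circ$, which we embed in an affine space. Let $\mathcal O$ be its real coordinate ring. We look for $\pi\in\mathcal O$ such that
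\begin{equation}\label{good}
\pi(J)\text{ contains no point of $\pi(Z)$ and no critical value of }\pi:\mathcal X^\circ(\CC)\to\CC .
\end{equation}

Consider first the real points, which form finitely many circles. On the circle containing $J$, take a smooth function that rises from $-1$ to $2$ along a slightly larger arc and maps $J$ onto $[0,1]$. Let it fall back along a second arc and be locally constant elsewhere. Both arcs can be chosen disjoint from $Z$, with non-zero derivative in their interiors. Give the function the value $2$ on the other circles. It satisfies \eqref{good} as far as real critical points and real points of $Z$ are concerned, and this property is open in the $C^1$ topology. By Weierstrass approximation, the property holds on a non-empty open subset of the space $V$ of real polynomials of degree at most $D$, for some $D\ge3$.

Now let $\zeta\in\mathcal X^\circ(\CC)$ be non-real. Choose a real linear form whose value at $\zeta$ is non-real and whose differential along the curve is non-zero there. Hermite interpolation by real cubics in this form shows that the map $V\to\CC^2$, $\pi\mapsto(\pi(\zeta),\dd\pi(\zeta))$, is onto. So $\dd\pi(\zeta)=0$ and $\pi(\zeta)\in\R$ are three independent real conditions on $\pi$, while $\zeta$ ranges over a real surface. The pairs $(\zeta,\pi)$ satisfying them form a manifold of dimension $\dim V-1$, whose projection to $V$ is a null set. Also, almost every $\pi$ takes non-real values at the non-real points of $Z$. Hence some $\pi$ satisfies \eqref{good}.

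This $\pi$ is not constant, so it has a pole at one removed point and, by conjugation, at both. Thus $\pi$ is a finite map, and $\mathcal O$ is a free $\R[\pi]$-module of finite rank. Let $e$ be a real polynomial whose set of roots is $\pi(Z)$. Then $e$ has no zero on $\pi(J)$. The ring $\mathcal O[1/e(\pi)]$ consists of all regular functions on an open set disjoint from $Z$. Therefore it contains the translates and is stable under $\dd/\dd t$.

\emph{Step 3: the product.} The ring $\mathcal O=\mathcal O_1\otimes\dots\otimes\mathcal O_k$ is free over $\mathcal P=\R[\pi_1,\dots,\pi_k]$, with a basis $b_1,\dots,b_\nu$. By \eqref{good}, the map $(\pi_1,\dots,\pi_k)$ on the product of the complex curves is an unramified covering over the cube $I=\prod_i\pi_i(J_i)$. So it has $\nu$ continuous sections $\zeta_1,\dots,\zeta_\nu$ over $I$, which are permuted by conjugation. Regular functions separate points, so the matrix $M(\tau)=\big(b_a(\zeta_j(\tau))\big)_{j,a}$ is invertible for $\tau\in I$.

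Choose distinct numbers $c_1,\dots,c_\nu\in\CC$ such that conjugate sections receive conjugate numbers. The solution of $\sum_a\varphi_a(\tau)b_a(\zeta_j(\tau))=c_j$, $j\in[\nu]$, is continuous in $\tau$, and it is real by uniqueness. Approximate the $\varphi_a$ uniformly on $I$ by real polynomials. This gives $\chi\in\mathcal O$ which takes $\nu$ distinct values on each fibre over $I$.

Let $\delta\in\mathcal P$ be the determinant of $1,\chi,\dots,\chi^{\nu-1}$ in the basis $(b_a)$. Then $\delta(\tau)\det M(\tau)$ is a non-zero Vandermonde determinant for $\tau\in I$. So $E=\delta\prod_ie_i(\pi_i)\in\mathcal P$ has no zero on $I$. By Cramer's rule,
\[
\mathcal B:=\mathcal O[1/E]=\mathcal P[\chi,1/E].
\]
This ring is a localization of $\bigotimes_i\mathcal O_i[1/e_i(\pi_i)]$. Hence it contains all the translates and is stable under the $\partial/\partial t_i$.

Put $\eta=\chi+1/E$. Since $\chi$ is integral over $\mathcal P$, the element $1/E=\eta-\chi$ satisfies a monic equation of degree $\nu$ over $\mathcal P[\eta]$. Multiplying this equation by $E^{\nu-1}$ shows that $1/E\in\mathcal P[\eta]$. Thus $\mathcal B=\R[\pi_1,\dots,\pi_k,\eta]$. Its pull-back by $\gamma_1\times\dots\times\gamma_k$ consists of analytic functions, because $E$ has no zero on $I$. This is the required algebra.
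\end{proof}

For an ODE-RNN, let the \emph{base functions} be a basis of the span of the components of $Cx$. For an ODE-LSTM, let them be the $x_j$, the $z_j$ and, if $\sigma_5$ is not affine, the $T_j$. Let $\mathcal R$ be the algebra generated by the base functions and all the $G_{i\alpha}$. It contains the outputs. The network equations and the identities
\[
L_\alpha T_j=P_5(T_j)L_\alpha x_j,\qquad L_\alpha G_{i\alpha'}=P_{(i)}(G_{i\alpha'})L_\alpha w_i
\]
show that $L_\alpha w_i\in\mathcal R$ and that $\mathcal R$ is stable under the $L_\alpha$. For finite $K$, this is the construction of \cite{GDHP}.

The functions of an affine gate are polynomials in the base functions. Those of a gate of exponential type are algebraic over $\R(e^{\mu w_i})$, by \eqref{exp}. A gate of general type has at most $K$ functions. Hence $\trdeg\mathcal R\le d(\Sigma)$. Since $\Aobs(\Sigma)\subset\mathcal R$, part 2 follows from \eqref{evobs}.

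Let $K<\infty$. If $\varepsilon(\Sigma)=0$, then $\mathcal R$ has $d(\Sigma)$ generators. Otherwise, apply Lemma \ref{compress} to the gates of exponential type and substitute $t_i=w_i(s)$ in its generators. Adjoin the base functions and the functions of the gates of general type. These $d(\Sigma)+1$ functions generate an algebra containing $\mathcal R$. It is stable under $L_\alpha$ by the chain rule, because $L_\alpha w_i\in\mathcal R$. In both cases Remark \ref{lift} gives the lift.

For an ODE-LSTM, $\mathcal R$ contains the state coordinates. For an ODE-RNN, the values of its elements determine $Ax$ and $Cx$, because $\sigma$ is injective. This proves part 1. \qed

\subsection{Algebraic independence of activations}

We use two facts about the space $\Omega_{F/\CC}$ of differentials of a field extension $F/\CC$. First, a $\CC$-linear derivation $a\mapsto a'$ of $F$ induces an additive map on $\Omega_{F/\CC}$ with $(a\,\dd b)'=a'\,\dd b+a\,\dd(b')$ \cite[Proposition 4.1]{NPT}. Second, let $\rho_1,\dots,\rho_r\in\CC$ be linearly independent over $\QQ$, and let $v\in F$ and $u_1,\dots,u_r\in F^*$. If $\dd v+\sum_e\rho_e\,\dd u_e/u_e=0$, then $\dd u_e=0$ for all $e$ \cite[Proposition 4]{Ros76}.

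\begin{lemma}\label{circuit}
Let $Y_1,\dots,Y_k\in\mathcal C$ be non-constant and algebraically dependent, with every proper subfamily independent. Suppose that $Y_1$ is of general type. Then $k=2$, the function $Y_2$ is of general type, and $Y_2\ne Y_1(\cdot+\delta)$ for every real $\delta\ne0$.
\end{lemma}

\begin{proof}
Clearly $k\ge2$. Write $Y_i'=Q_i(Y_i)$, $F=\CC(Y_1,\dots,Y_k)$ and $\omega_i=\dd Y_i/Q_i(Y_i)$. Any $k-1$ of the $\omega_i$ form a basis of $\Omega_{F/\CC}$. So there is a unique relation
\begin{equation}\label{relation}
\sum_ic_i\omega_i=0,\qquad c_1=1,
\end{equation}
and all the $c_i\in F$ are non-zero. A direct computation gives $\omega_i'=0$. Hence $\sum_{i\ge2}c_i'\omega_i=0$, so all $c_i$ lie in $\CC$.

Let $r_{ia}$ be the residue of $c_i/Q_i$ at a root $a$ of $Q_i$. For a $\QQ$-linear map $\psi:\CC\to\CC$, define the polynomials
\[
f_i(X)=\frac{Q_i(X)}{c_i}\sum_a\frac{\psi(r_{ia})}{X-a}.
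\]
Choose a $\mathbb Z$-basis $(\rho_e)$ of the group generated by the $r_{ia}$. By partial fractions, \eqref{relation} takes the form $\dd v+\sum_e\rho_e\,\dd u_e/u_e=0$, where each $u_e$ is a product of integer powers of the $Y_i-a$. Thus $\dd u_e=0$, and
\[
0=\sum_e\psi(\rho_e)\frac{\dd u_e}{u_e}=\sum_{i,a}\psi(r_{ia})\frac{\dd Y_i}{Y_i-a}=\sum_ic_if_i(Y_i)\,\omega_i .
\]
The uniqueness of \eqref{relation} gives $f_1(Y_1)=\dots=f_k(Y_k)$.

We now choose $\psi$ so that $f_1$ is not constant. If $Q_1$ has simple roots, two of the $r_{1a}$ are linearly independent over $\QQ$. Since $f_1(a)=\psi(r_{1a})/r_{1a}$, it suffices that $\psi$ vanish on one of them and not on the other. If $Q_1$ has a multiple root, take $\psi=\mathrm{id}$. Then $f_1$ vanishes at that root, and we only need some $r_{1a}\ne0$. If all were zero, $1/Q_1$ would have a rational primitive with a zero of order $\deg Q_1-1$ at infinity. But $Q_1$ has at least two distinct roots, so this primitive has at most $\deg Q_1-2$ poles counted with multiplicity. This is impossible.

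So $f_1(Y_1)=f_2(Y_2)$ is a non-trivial relation. Hence $k=2$, and $f_2$ is not constant. If $Y_2$ were affine, $f_2$ would be zero. If it were of exponential type, $\psi(r_{2a})/r_{2a}$ would not depend on $a$, and $f_2$ would be constant. Thus $Y_2$ is of general type.

Finally, suppose that $Y_2=Y_1(\cdot+\delta)$ with $\delta\neq0$. Then $Q_2=Q_1$. Pairing \eqref{relation} with $\dd/\dd t$ gives $c_2=-1$, so $f_2=f_1$. Then $f_1$ takes the same value at the distinct points $Y_1(j\delta)$, $j\in\mathbb Z$, a contradiction.
\end{proof}

\begin{lemma}\label{indep}
Consider non-affine members of $\mathcal C$ as functions of $t$.
\begin{enumerate}
\item[(a)] Distinct real translates of a function of general type are algebraically independent.
\item[(b)] The function $t$ is transcendental over the field generated by all non-affine members of $\mathcal C$.
\item[(c)] Let $\sigma_1,\dots,\sigma_4\in\mathcal C$ be non-affine and let $\delta_1,\dots,\delta_K$ be distinct reals, with $K<\infty$. There are reals $\lambda_l\ne0$ and $b_l$ such that $t$ and the functions $\sigma_l(\lambda_lt+b_l+\delta_r)$, $l\in[4]$, $r\in[\kappa_K(\sigma_l)]$, are algebraically independent.
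\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from Lemma \ref{circuit}. If (b) failed, some minimal dependent family would contain $t$. By Lemma \ref{circuit} its other members would be of exponential type. By \eqref{exp}, $t$ would be algebraic over a field generated by exponentials. This contradicts the linear independence of the functions $t^je^{ct}$.

For (c), note that an invertible affine change of the variable preserves $\mathcal C$ and the types. Choose the $\lambda_l$ so that the exponents $\mu_l\lambda_l$ of the activations of exponential type are linearly independent over $\QQ$. Then $t$ and the listed functions of exponential type are independent. By (a), a non-constant function is algebraically dependent with at most one translate of a given function of general type. So we can choose $b_1,\dots,b_4$ in turn, each outside a finite set, so that the listed functions of general type are pairwise independent. By Lemma \ref{circuit}, no minimal dependent subfamily remains.
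\end{proof}

\subsection{Proof of Theorem \ref{rnn}}\label{proofrnn}

Let $B_j$ be the $j$-th row of $B$. Let $\mathcal G$ be the field generated by the elements of $\mathcal E_{B_j}$ evaluated at $t=w_j$, for $j\in[n]$. The field $\mathcal G(Cx)$ is stable under the $L_\alpha$, so it contains $\Aobs(\Sigma)$. If $A$ is invertible, it lies in $\mathcal G(w_1,\dots,w_n)$, and then
\[
\trdeg\Aobs(\Sigma)\le\min(n\kappa+q,\;n\kappa^+)=(n-q)\kappa+q\kappa^+ .
\]
By Lemma \ref{generic} this bound holds for all weights. With \eqref{evobs} it gives the inequality of the theorem.

By Lemmas \ref{generic} and \ref{inj}, it remains to find one directly read network that attains this bound and satisfies the rank condition somewhere. Fix two inputs, denoted by $1$ and $2$. Take $w_j=x_j+x_{j+1}$, with $x_{n+1}=0$. Let the outputs be $x_1,\dots,x_q$, followed by zeros.

\emph{Choice of $B$.} Suppose first that $B_j=0$ for $j<n$ and that $\sigma(\cdot+\beta_{n1})\neq\sigma(\cdot+\beta_{n2})$. Then $L_1-L_2$ is a non-zero multiple of $\partial_{x_n}$. For $j\ge2$ we have $[\partial_{x_j},L_1]=\sigma'(w_{j-1})\partial_{x_{j-1}}$ modulo $\partial_{x_j}$. The span of the Lie algebra over the meromorphic functions is closed under brackets, so it contains every $\partial_{x_j}$. Hence the rank condition holds at some point for this $B$, and therefore for almost all $B$.

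Next, the set of $\delta$ for which $\sigma'(\cdot+\delta)/\sigma'$ is constant is defined by analytic equations. If it were all of $\R$, then $\sigma''/\sigma'$ would be constant, which is impossible for a non-affine Lipschitz function. So this set is discrete. Using also Lemma \ref{generic}, we can fix $B$ so that the rank condition holds somewhere and, for all $j$,
\[
\trdeg\mathcal E_{B_j}=\kappa,\qquad\trdeg\mathcal E_{B_j}(t)=\kappa^+,\qquad
\frac{\sigma'(t+\beta_{j2})}{\sigma'(t+\beta_{j1})}\ \text{ is not constant.}
\]
The $w_j$ are independent coordinates, so $\trdeg\mathcal G=n\kappa$. If $\kappa<\kappa^+$, the $x_j$ are algebraically independent over $\mathcal G$. Thus $\mathcal G(Cx)$ attains the bound. It suffices to show that the fraction field $\Q$ of $\Aobs(\Sigma)$ contains $\mathcal G$.

\emph{Recovering the gates.} Let $\mathcal V\supset\Q$ be the real vector space of meromorphic functions $\varphi$ with $L_\alpha\varphi\in\Q$ for all $\alpha$. We use the following rule.
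\begin{itemize}
\item[(R)] Let $\varphi,\varphi_1,\dots,\varphi_k\in\mathcal V$, with the $\dd\varphi_i$ linearly independent over the meromorphic functions. If $\dd\varphi=\sum_ia_i\,\dd\varphi_i$, then all $a_i$ lie in $\Q$.
\end{itemize}
Indeed, every iterated bracket maps $\mathcal V$ into $\Q$. Pairing the identity with $n$ independent brackets gives a linear system of rank $k$ over $\Q$ for the $a_i$.

We have $x_1\in\mathcal V$. Suppose that $x_j\in\mathcal V$ with $j<n$. For $r=1,2$ put $v_r=G_{jr}\in\Q$ and $k_r=G_{j+1,r}$. These are functions of $w_j$ and of $w_{j+1}$ respectively, and primes denote derivatives in those variables. The field $\Q$ contains
\[
\phi_r=L_rv_1=v_1'(v_r+k_r).
\]
Modulo $\dd v_1$ we have $\dd\phi_2=\rho\,\dd\phi_1$, where $\rho=k_2'/k_1'$. So $\rho\in\Q$ by (R). It is a non-constant function of $w_{j+1}$. Put $a=v_1''/(v_1')^2$ and $b=v_1'k_1'/\rho'\ne0$. Then
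\[
\dd\phi_1=(a\phi_1+v_1')\,\dd v_1+b\,\dd\rho,\qquad \dd b=ab\,\dd v_1\quad\text{modulo }\dd\rho .
\]
By (R), $\Q$ contains $a\phi_1+v_1'$ and $b$, and then $ab$. Hence it contains $a$ and $v_1'$. It follows that $L_\alpha w_j=L_\alpha v_1/v_1'\in\Q$ for all $\alpha$. Thus $x_{j+1}=w_j-x_j\in\mathcal V$.

By induction all $x_j$ and all $w_j$ lie in $\mathcal V$. So every $G_{j\alpha}=L_\alpha x_j$ lies in $\Q$. By (R) with $\varphi_1=w_j$, so do its derivatives with respect to $w_j$. Hence $\mathcal G\subset\Q$. \qed

\subsection{Proof of Theorem \ref{main}, part 3}\label{lower}

For non-affine $\sigma\in\mathcal C$, equation \eqref{exp} and Lemma \ref{indep} give $\kappa=\kappa_K(\sigma)$ and $\kappa^+=\kappa+1$. Also $\rank C=q$ almost always. So for ODE-RNNs part 3 follows from Theorem \ref{rnn}.

For ODE-LSTMs we need three lemmas. They concern the rank condition, the size of $\mathcal R$, and the recovery of $\mathcal R$ from one output. Throughout, the activations are non-affine, and $1$ and $2$ denote two distinct inputs.

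\begin{lemma}\label{access}
The rank condition holds for almost all weights and initial states.
\end{lemma}

\begin{proof}
One example suffices. Take $(\fU^0x)_j=x_{j+1}$ with $x_{n+1}=0$. Take $\fU^1=\fU^2=\fU^3=0$, $\fU^4=I$, $b^4=0$ and $\sigma_3(b^3_n)\ne0$. Let all rows of the $\fW^l$ vanish, except the last row of $\fW^1$, which separates the two inputs. Then $L_1-L_2$ is a non-zero constant multiple of $\partial_{x_n}$. With $\varphi=\sigma_4(z_j\sigma_5(x_j))$ and $\partial_{x_0}=0$ we have
\[
[\partial_{x_j},L_1]=\partial_{x_{j-1}}+\sigma_2(b_j^2)\partial_{x_j}+(\partial_{x_j}\varphi)\partial_{z_j},\qquad
[\partial_{x_j},[\partial_{x_j},L_1]]=(\partial_{x_j}^2\varphi)\partial_{z_j}.
\]
The function $\varphi$ is bounded and not constant in $x_j$, so $\partial_{x_j}^2\varphi\not\equiv0$. By descending induction, the span of the Lie algebra over the meromorphic functions contains all $\partial_{x_j}$ and $\partial_{z_j}$.
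\end{proof}

\begin{lemma}\label{size}
If $K<\infty$, then $\trdeg\mathcal R=d(\Sigma)$ for almost all weights.
\end{lemma}

\begin{proof}
By Lemma \ref{generic}, one example suffices. Let every row of every $\fW^l$ be the same linear form, injective on $U$, with values $\delta_1,\dots,\delta_K$. Take $\fU^l=\lambda_lI$ and $b^l_j=b_l$ as in Lemma \ref{indep}(c). On an open set where no $T_j$ vanishes, $(x,h)$ are coordinates and $z_j=h_j/T_j$. The functions $x_j$ and $T_j$ depend only on $x_j$, and they are independent by Lemma \ref{indep}(b). The function $h_j$ and the gates of cell $j$ depend only on $h_j$, and they have transcendence degree $1+\sum_{l\le4}\kappa_K(\sigma_l)$. Summing over $j$ gives $d(\Sigma)$.
\end{proof}

Now regard $x_j,z_j,T_j$ and $G^l_{jr}$, for $j\in[n]$, $l\in[4]$ and $r\in[2]$, as $11n$ independent variables. Consider the polynomial vector fields $\tilde L_1,\tilde L_2$ on $\R^{11n}$ given by
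\begin{align*}
\tilde L_rx_j&=(\fU^0x)_j+G^2_{jr}x_j+G^3_{jr}G^1_{jr},&\tilde L_rz_j&=G^4_{jr},\\
\tilde L_rT_j&=P_5(T_j)\,\tilde L_rx_j,&\tilde L_rG^l_{jr'}&=P_l(G^l_{jr'})\,\tilde L_r\big(\fU^l(z\odot T)\big)_j .
\end{align*}
They form the embedding of \cite{GDHP} for two inputs, and they depend only on $\fU=(\fU^0,\dots,\fU^4)$.

\begin{lemma}\label{observe}
For some $\fU$, there are $11n$ polynomials of the form $\tilde L_{r_1}\cdots\tilde L_{r_k}z_1$, $k\ge0$, whose Jacobian determinant is not identically zero.
\end{lemma}

\begin{proof}
Take $\fU^2=\fU^4=I$, $\fU^1=\pm I$ and $\fU^3=\pm I$. Changing the sign of $\fU^l$ has the same effect on the vector fields as replacing $\sigma_l(t)$ by $\sigma_l(-t)$. Each $\sigma_l$ has a non-zero limit at one end. So we may assume that $\fU^l=I$ for $l\in[4]$ and that
\begin{equation}\label{limits}
\sigma_1(+\infty)\ne0,\qquad\sigma_3(-\infty)\ne0 .
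\end{equation}
We parametrize an open subset of the state space by coordinates $(x,z,\beta)\in\R^{11n}$, through
\[
T_j=\sigma_5(x_j+\beta^5_j),\qquad G^l_{jr}=\sigma_l(h_j+\beta^l_{jr}),\qquad h_j=z_jT_j .
\]
Both vector fields annihilate the $9n$ coordinates $\beta$. Their difference $\Delta=\tilde L_1-\tilde L_2$ acts on each cell separately. Omitting the index of the cell, we have
\[
\Delta x=\Phi(h)x+\Psi(h),\qquad\Delta z=\Gamma(h),
\]
where
\begin{align*}
\Phi(t)&=\sigma_2(t+\beta^2_1)-\sigma_2(t+\beta^2_2),\qquad
\Gamma(t)=\sigma_4(t+\beta^4_1)-\sigma_4(t+\beta^4_2),\\
\Psi(t)&=\sigma_1(t+\beta^1_1)\sigma_3(t+\beta^3_1)-\sigma_1(t+\beta^1_2)\sigma_3(t+\beta^3_2).
\end{align*}
The map $(a,b)\mapsto(a-b,P_4(a)-P_4(b))$ has Jacobian $P_4'(a)-P_4'(b)\not\equiv0$. Hence, for each $t$,
\begin{equation}\label{gamma}
\det\frac{\partial(\Gamma(t),\Gamma'(t))}{\partial(\beta^4_1,\beta^4_2)}\not\equiv0 .
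\end{equation}

Put $\xi_1=x_1-x_2-\dots-x_n$ and $\xi_j=x_j$ for $j\ge2$. Consider the linear vector field $H=\sum_jj\,\xi_j\partial_{\xi_j}$, and let $\fU^0$ be $\lambda$ times its matrix. Then $\lambda^{-1}\tilde L_1=H+\lambda^{-1}H_0$, and neither $H_0$ nor $\Delta$ depends on $\lambda$. Words in $\lambda^{-1}\tilde L_1$ and $\Delta$ are linear combinations of words in $\tilde L_1$ and $\tilde L_2$. By continuity as $\lambda\to\infty$, it suffices to prove the lemma for the pair $(H,\Delta)$.

Apply all words in $H$ and $\Delta$ to $z_1$, and let $\mathcal N$ be the span of the differentials of the resulting functions over the meromorphic functions. Let $\Q$ be the set of meromorphic $\varphi$ with $\dd\varphi\in\mathcal N$. It is a field. It is stable under $H$ and $\Delta$, because $\mathcal N$ is stable under their Lie derivatives. We must show that $\Q$ contains all the coordinates. We use the following consequence of Cramer's rule.
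\begin{itemize}
\item[(J)] Let $\varphi_1,\dots,\varphi_k\in\Q$ depend only on coordinates $a_1,\dots,a_k$ and on coordinates lying in $\Q$. If $\det(\partial\varphi_i/\partial a_j)\not\equiv0$, then all $a_j$ lie in $\Q$.
\end{itemize}

\emph{Step 1: all $x_j$ lie in $\Q$.} In this step $\Gamma,\beta^4,\beta^5$ refer to cell $1$. The field $\Q$ contains $z_1$, $\Gamma(h_1)$ and $z_1^{-1}H^k\Gamma(h_1)$ for $k\ge1$. These functions are analytic. They depend only on $z_1$ and on the $n+3$ coordinates $\xi,\beta^5,\beta^4_1,\beta^4_2$. On $z_1=0$ the last two expressions reduce to
\begin{equation}\label{reduced}
\Gamma(0)\qquad\text{and}\qquad\Gamma'(0)\,\frac{\dd^k}{\dd t^k}\Big|_{t=0}\sigma_5\Big(\beta^5+\sum_j\xi_je^{jt}\Big).
\end{equation}
Take a point with $z_1=0$, $\beta^5=0$ and $\xi=(1,0,\dots,0)$. By \eqref{gamma} we can choose it so that $\Gamma'(0)\ne0$ and so that $\Gamma(0),\Gamma'(0)$ replace $\beta^4_1,\beta^4_2$ as local coordinates.

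Suppose that a tangent vector in these $n+3$ coordinates annihilates all the functions \eqref{reduced}. Its component along $\Gamma(0)$ is zero. Let $c,a_0,a_1,\dots,a_n$ be its components along $\Gamma'(0),\beta^5,\xi_1,\dots,\xi_n$. With $\tau=e^t$, the function
\[
c\,\sigma_5(\tau)+\Gamma'(0)\,P_5(\sigma_5(\tau))\,(a_0+a_1\tau+\dots+a_n\tau^n)
\]
is then constant. The functions $\tau$ and $\sigma_5(\tau)$ are algebraically independent and $\deg P_5\ge2$. So all $a_j$ vanish, and then $c=0$. Thus the functions \eqref{reduced} have rank $n+3$ at our point. By (J), all $\xi_j$, and hence all $x_j$, lie in $\Q$.

\emph{Step 2: eight more coordinates of each cell.} Fix a cell and omit its index. On functions of its eleven coordinates, $H$ acts as $(Hx)\partial_x$, and $Hx$ is a non-zero element of $\Q$. So $\partial_x$ maps such functions in $\Q$ to $\Q$. In particular $\partial_x^k(\Delta x)\in\Q$ for all $k\ge0$.

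Besides $x$, the function $\Delta x$ depends on the eight coordinates $z$, $\beta^5$ and $\beta^l_r$ with $l\le3$. We claim that its eight partial derivatives in these coordinates are linearly independent functions of $x$, for some values of the coordinates. Their Wronskian is the Jacobian of $\Delta x,\dots,\partial_x^7(\Delta x)$. So the claim and (J) place the eight coordinates in $\Q$.

To prove the claim, take $z=1$ and use $t=h\in\sigma_5(\R)$ as the variable, so that $x=\sigma_5^{-1}(t)-\beta^5$. For $r=1,2$ put
\[
e^1_r=\sigma_1'(t+\beta^1_r)\sigma_3(t+\beta^3_r),\qquad e^2_r=\sigma_2'(t+\beta^2_r),\qquad e^3_r=\sigma_1(t+\beta^1_r)\sigma_3'(t+\beta^3_r).
\]
Up to sign, the eight partial derivatives are
\[
t(\Phi'x+\Psi'),\quad P_5(t)(\Phi'x+\Psi'),\quad xe^2_1,\quad xe^2_2,\quad e^1_1,\quad e^1_2,\quad e^3_1,\quad e^3_2 .
\]
Divide the first four by $-\beta^5$ and let $\beta^5\to\infty$. The list tends pointwise to $t\Phi'$, $P_5(t)\Phi'$ and the six functions $e^l_r$. Linear independence is open under pointwise convergence, so it suffices to prove it for these limits.

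Let the six points $-\beta^l_r$ move infinitely far apart, with $-\beta^1_r<-\beta^3_r$. The matrix of values of the $e^l_r$ at these points tends to a diagonal matrix. Its entries are $\sigma_1'(0)\sigma_3(-\infty)$, $\sigma_2'(0)$ and $\sigma_1(+\infty)\sigma_3'(0)$, each twice, and they are non-zero by \eqref{limits}. So for suitable $\beta^l_r$ the six functions are linearly independent on $\R$ and, being analytic, on every interval. In particular $\Phi'=e^2_1-e^2_2\ne0$.

Suppose now that $(at+bP_5(t))\Phi'$ is a linear combination of the $e^l_r$. Then $at+bP_5(t)$ lies in the field generated by translates of $\sigma_1,\sigma_2,\sigma_3$. By Lemma \ref{indep}(b) it is constant. Since $\deg P_5\ge2$, we get $a=b=0$. This proves the claim.

\emph{Step 3: the last two coordinates.} We now know that $z$, $h$ and $\partial_xh\ne0$ lie in $\Q$. So do $\Gamma(h)=\Delta z$ and $\Gamma'(h)=\partial_x(\Gamma(h))/\partial_xh$. By \eqref{gamma} and (J), $\beta^4_1$ and $\beta^4_2$ lie in $\Q$.
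\end{proof}

We can now conclude. Let $K<\infty$ and consider directly read networks. Fix the $11n$ words given by Lemma \ref{observe}. Their Jacobian $\mathcal J$ is a non-zero polynomial in $\fU$ and the $11n$ variables. For two distinct inputs $\alpha,\alpha'$, put
\[
F(s)=\big(x,\ z,\ \sigma_5(x),\ (G_{i\alpha}(s))_i,\ (G_{i\alpha'}(s))_i\big).
\]
For fixed $\fU$, let $s$, the $\fW^l$ and the $b^l$ vary. The offsets $\beta_{i\alpha},\beta_{i\alpha'}$ then take arbitrary values. So $F(s)$ sweeps out the product of $\{(x,z,\sigma_5(x))\}$ with an open box, and this set is Zariski dense by Lemma \ref{indep}(b). Hence $\mathcal J\circ F\not\equiv0$ for almost all weights.

The $11n$ polynomials composed with $F$ belong to $\Aobs(\Sigma)$. If $\mathcal J\circ F\not\equiv0$, the chain rule shows that any $\R$-derivation of the field $\R(F)$ which vanishes on them is zero. So the components of $F$ are algebraic over $\Aobs(\Sigma)$. Apply this to each pair of inputs. For almost all weights, $\mathcal R$ is algebraic over $\Aobs(\Sigma)$, and Lemma \ref{size} gives $\trdeg\Aobs(\Sigma)=d(\Sigma)$.

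Thus the supremum of $\trdeg\Aobs(\Sigma)$ is $d(\Sigma)$, both over directly read networks and over all networks. Restricting to finite subsets of $U$ shows that this remains true for $K=\infty$. By Lemma \ref{generic} the supremum is attained almost everywhere in both families. The rank condition does not involve $C$, so Lemmas \ref{inj} and \ref{access} show that $\ev$ is almost always injective in both families. Part 3 follows from \eqref{evobs}. \qed

\subsection{Proof of Theorem \ref{main}, part 4}\label{extra}

In a directly read network, $L_\alpha y_1$ is the value of a single gate. We denote it by $G_\alpha$, with argument $w+\beta_\alpha$. Its activation is of exponential type, with $R$ and $\mu$ as in \eqref{exp}. Almost always, part 3 holds, $\ev$ is injective, $w$ is not constant, and the $\beta_\alpha$ are distinct on a prescribed finite or countable set $U_0\subset U$. We take $U_0=U$ if $K<\infty$, and $U_0$ infinite otherwise.

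Write $R=R_1/R_2$ in lowest terms. By \eqref{exp},
\begin{equation}\label{addition}
e^{\mu\beta_{\alpha'}}R_1(G_\alpha)R_2(G_{\alpha'})=e^{\mu\beta_\alpha}R_1(G_{\alpha'})R_2(G_\alpha).
\end{equation}
Suppose that a polynomial system of dimension $M$ realizes $p$. Let $V\subset\CC^M$ be the Zariski closure of its set of reachable states. Let the polynomial $g_\alpha$ be the derivative of its first output along its vector field for the input $\alpha$. Both $g_\alpha$ and $G_\alpha$ evaluate to $D_\alpha p_1$. So the $g_\alpha$ satisfy \eqref{addition} on $V$.

Fix $\alpha\in U_0$. Since $\ev(G_\alpha)$ is transcendental, $g_\alpha$ takes infinitely many values on $V$. Hence $V$ contains an irreducible curve on which $g_\alpha$ is not constant. Let $\mathcal Y$ be any such curve. Since $R_1$ and $R_2$ are coprime, \eqref{addition} gives
\[
R(g_\alpha)=e^{\mu(\beta_\alpha-\beta_{\alpha'})}R(g_{\alpha'})\qquad\text{on }\mathcal Y .
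\]
So each $g_{\alpha'}$ is non-constant on $\mathcal Y$, and it has a pole at some place of $\mathcal Y$ at infinity. At this place $R(g_\alpha)$ takes the value $e^{\mu(\beta_\alpha-\beta_{\alpha'})}R(\infty)$. By \eqref{exp}, these values are distinct for distinct $\alpha'\in U_0$. Therefore $\mathcal Y$ has at least $|U_0|$ places at infinity.

If $K=\infty$, this is impossible. Let $K<\infty$ and suppose that $M\le d(\Sigma)$. The real coordinate ring of $V$ contains a copy of $\Aobs(p)$, which has transcendence degree $d(\Sigma)$. Hence $V=\CC^M$, and we can take for $\mathcal Y$ a line. A line has one place at infinity, whereas $K\ge2$. This contradiction completes the proof of Theorem \ref{main}. \qed

\section{Examples}

\begin{example}\label{standard}
We write out the optimal embedding of a standard ODE-LSTM. Recall that $S(t)=(1+\tanh(t/2))/2$. Put $c_i=1$ for a $\tanh$ gate and $c_i=1/2$ for a logistic gate. Let $v_i=\tanh(c_iw_i)$ and $\tau_{i\alpha}=\tanh(c_i\beta_{i\alpha})$. Then $G_{i\alpha}$ is an affine function of
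\[
\frac{v_i+\tau_{i\alpha}}{1+\tau_{i\alpha}v_i},
\]
and we have $\dot v_i=c_i(1-v_i^2)\dot w_i$ and $\dot T_j=(1-T_j^2)\dot x_j$. So $(x,z,T,v)$ solves a rational system of dimension $7n$ for arbitrary inputs in $\R^m$, with denominators that stay positive. For finite $U$, put
\[
E=\prod_{i,\alpha}(1+\tau_{i\alpha}v_i),\qquad\eta=\frac1E,\qquad\text{so that}\qquad\dot\eta=-\eta^2\sum_i\frac{\partial E}{\partial v_i}\dot v_i .
\]
Each $1/(1+\tau_{i\alpha}v_i)$ is a polynomial in $v$ and $\eta$. Hence $(x,z,T,v,\eta)$ solves a polynomial system of dimension $7n+1$. The degree of this system grows with $K$, but its dimension does not.
\end{example}

\begin{example}
The optimal dimension depends on the arithmetic of the activation. For $c>1$, let
\[
\sigma'=\sigma(1-\sigma)(c-\sigma),\qquad\sigma(0)=1/2 .
\]
The values of $P'$ at the roots are $c$, $1-c$ and $c(c-1)$. So $\sigma$ is of exponential type exactly when $c\in\QQ$. Let $2\le K<\infty$. For almost every ODE-RNN with this activation and output $y=x_1$, the least dimension of a polynomial realization is $n+2$ if $c$ is rational, and $Kn+1$ if $c$ is irrational.
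\end{example}

\begin{example}
Theorem \ref{rnn} applies to common activations outside $\mathcal C$. For the SiLU function $\sigma(t)=tS(t)$ we have $S=(\sigma'-\sigma)/(1-\sigma)$. Hence $\mathcal E_\ell=\R(t,e^t)$, and the generic transcendence degree is $2n$ for every $K\ge2$ and every number of outputs.

For the softplus function $\sigma(t)=\log(1+e^t)$, put $X=e^t$. The field $\mathcal E_\ell$ is generated by $X$ and the functions $\log(1+e^{\ell(\alpha)}X)$. For finite $U$ and $\ell$ injective on $U$, these functions and $t=\log X$ have distinct finite branch points. By monodromy they are algebraically independent over $\R(X)$. So $\kappa=K+1$ and $\kappa^+=K+2$, and the generic transcendence degree is $(K+1)n+\min(n,\p)$.
\end{example}

\section{Conclusions and perspectives}

We have replaced the finiteness condition of \cite{GDHP} by a sharp bound, which almost every network with non-affine activations and at least two input values attains. We have also constructed polynomial embeddings whose dimension is optimal for the standard architectures. The bound remains a necessary condition for realization by a network, and we do not claim that it is sufficient.

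Two questions about the dimension are left open. We have not decided whether the extra variable is needed for almost all readout matrices, or when $\sigma_4$ is of general type and another gate activation is of exponential type. It would also be useful to know the least dimension when the degree of the polynomial system is bounded.

\end{document}
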